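# The Recurring Information Cost of Manipulation-Resistance with Successive Targets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resnick and Sami showed that a recommender protecting one target against $n$ sybils, with damage at most $c$, must discard $\Omega(\log\frac nc)$ units of information per genuine rater. They left open what happens when only the total damage to many targets is bounded. Could the targets share the cost of vetting the raters? We show that they cannot, if targets arrive one after another and sybils may pose as targets as well as raters.

Consider an anonymous recommender, under log loss, that bounds the total damage of every $n$-sybil attack on every population of at most $K$ targets. Let $k$ genuine targets each depend on the same $s$ raters, whose joint rating distribution has full support. For fixed $c$ and sufficiently many items, the least possible information loss is $\Theta(sk\log\frac{nK}{c})$ once $K$ and $n/c$ exceed a fixed polynomial in $k$. When they grow superpolynomially, it is $(1+o(1))\,sk\ln\frac{nK}{c}$. This is the cost of ignoring all earlier targets, and it applies even when tastes are identical. By contrast, regret $O((s+k)\log n)$ is attainable under attack. The proof turns the robustness guarantee into a noisy binary search over the targets.

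**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Reliability

**Keywords:** Recommender systems, sybils, aggregate damage, information loss, direct sum

## 1. INTRODUCTION

A recommender that accepts ratings from anyone must be slow to believe a newcomer, who may be one of many fake identities, or *sybils*. Resnick and Sami [12] quantified the cost of this caution. They call a recommender $(n,c)$-robust if $n$ sybils cannot raise a target user's prediction loss by more than $c$. Robustness forces a loss of $\Omega(\log\frac nc)$ per genuine rater, and their Influence Limiter [11] loses no more than this order.

That bound looks like an entry fee, and a small one. But it concerns a single target, who must supply all the feedback with which the raters are tested. A user who depends on hundreds of raters may never supply enough. A real service has many users, so the natural remedy is to let each of them rely on the experience of those who came before, in the spirit of O'Donovan and Smyth [10]. Resnick and Sami accordingly proposed bounding the damage summed over all legitimate targets. They observed that their lower bound says little in that setting, and left it as an open direction [12, Section 4].

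Is the fee paid once per rater, or again by every target? With $s$ raters and $k$ like-minded targets, there is good reason to expect the first answer. If the targets are certified as genuine, they can be treated as one person. If they are not, an idea of Christiano [4] gives total regret $O((s+k)\log n)$ against the ideal predictions, whatever the sybils do. The data therefore suffice to vet everyone once.

We prove that a robust recommender must nevertheless pay again for every target. In our model the targets arrive in turn, raters and targets are separate identities, and sybils can take either role. The recommender is anonymous, and must bound the damage of all attacks on populations of up to $K$ genuine targets. Take any information structure with full-support ratings, and let $E$ count the rater–target pairs in which the rater affects the target's ideal prediction. Suppose that there are enough items, that $c=O(E)$, and that $K$ and $n/c$ are superpolynomial in $k$. Then the optimal information loss under log loss is

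$$(1+o(1))\,E\,\ln\frac{nK}{c}.$$

Polynomially large $K$ and $n/c$ give the same bound up to a constant factor. The optimum is attained by a recommender that forgets each target as soon as she leaves. Earlier targets thus do not improve even the leading constant.

Two consequences follow. First, bounding damage can be far more expensive than bounding regret. The robust recommender loses order $sk\log n$ when nobody attacks, while the other loses order $(s+k)\log n$ under its worst attack. Second, the size of the protected population enters the cost exactly as the number of sybils does. When $c/n$ is small, protecting populations of every size forces a loss linear in the number of items.

## 2. THE MODEL

We adapt the framework of [12] to a succession of targets. Section 2.1 describes what the recommender sees, Section 2.2 describes the genuine participants, and Section 2.3 defines robustness.

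### 2.1 Predictions and Scores

There are two kinds of identity, *raters* and *targets*. Each rater declares a *type* $r\in[s]=\{1,\dots,s\}$ and gives ratings in a finite set $\mathcal X_r$. Declarations are not verified.

Time runs for at most $k$ *periods*, each with $m$ new items. At the start of a period, all raters post their ratings of these items in one batch. Some new targets then visit, one after another. A target goes through the $m$ items in order. For each item, the recommender announces $q\in(0,1)$ and the target reports a label $y\in\{0,1\}$. The loss is $-\ln q$ if $y=1$, and $-\ln(1-q)$ otherwise. Section 5 treats quadratic loss.

A *transcript* $\sigma$ records all identities, ratings and labels. A recommender may be randomized and computationally unbounded. We require that its expected loss on each transcript be finite, and that it be:

- *online*: a prediction depends only on what has been revealed so far;
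- *anonymous*: renaming the identities does not change the distribution of its predictions.

It may use types, complete rating histories and the order of visits. We write $L(\sigma)$ for its total expected loss on $\sigma$.

### 2.2 Partial Information Model

**DEFINITION 1.** An *information structure* $\mathcal P=(\mu,p_1,\dots,p_k)$ consists of a distribution $\mu$ with full support on $\mathcal X_1\times\dots\times\mathcal X_s$, and functions $p_j$ from this product to $[0,1]$. It generates a transcript with one rater of each type and one target in each period. Independently for each item of period $j$, the rating vector $x$ is drawn from $\mu$, and the label is $1$ with probability $p_j(x)$.

The recommender may know $\mathcal P$. It does not know which identities are genuine. The ideal prediction is $p_j(x)$, and we denote its expected loss per item by $h_j$.

**DEFINITION 2.** The *information loss* of a recommender $R$ is $IL(R,\mathcal P)=\mathbb E\,L(\sigma)-m\sum_j h_j$, where $\sigma$ is generated by $\mathcal P$ with no attack.

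Rater $r$ is *essential* for target $j$ if changing coordinate $r$ alone can change $p_j$. Let $\kappa_j$ be the number of raters essential for $j$, and put

$$E=\kappa_1+\dots+\kappa_k .$$

We assume throughout that every rater and every target belongs to an essential pair. Hence $s+k\le 2E$. If the targets have identical tastes, meaning $p_1=\dots=p_k$, then $E=sk$.

One constant determines how many items our bounds need. For an essential pair $(r,j)$, draw $x\sim\mu$, and obtain $x'$ by resampling coordinate $r$ conditionally on the others. Let $\rho$ be the maximum, over essential pairs, of

$$\mathbb E\Big[\sqrt{p_j(x)p_j(x')}+\sqrt{(1-p_j(x))(1-p_j(x'))}\Big].$$

Full support and the Cauchy–Schwarz inequality give $0<\rho<1$.

### 2.3 Attacks and Aggregate Damage

For a set $A$ of identities, let $\sigma-A$ be the transcript with those identities and their reports deleted. Let $L_{-A}(\sigma)$ be the expected loss of the targets outside $A$ when the recommender runs on all of $\sigma$.

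**DEFINITION 3.** For $c>0$, a recommender is *$(n,c,K)$-robust* if

$$L_{-A}(\sigma)\le L(\sigma-A)+c$$

for every transcript $\sigma$ and every set $A$ of at most $n$ identities that leaves at most $K$ targets.

As in [12], damage is measured against the same recommender with the attack removed. Only the sum is constrained, so a gain to one genuine target may offset harm to another. The definition covers all attacks, and is therefore a stronger requirement than the resistance to random noise assumed in [12]. Section 5 describes the attacks that our proofs use.

We write $\delta=c/n$.

## 3. LOWER BOUNDS ON INFORMATION LOSS

One target can be made to pay by surrounding each rater with lookalikes, who agree with that rater until the target arrives. This attack cannot simply be repeated. The target's labels expose the lookalikes, and keeping an $N$-fold ambiguity alive through $k$ targets would take $N^k$ of them.

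Instead we compare many populations, and use lookalikes only once in each. Section 3.1 gives an inequality between a population and two others derived from it. Section 3.2 bounds the cost of any one period. Section 3.3 shows that $O(\log k)$ uses of the inequality separate the periods, so that their costs add.

Fix $\mathcal P$ and an $(n,c,K)$-robust recommender $R$. We will construct random transcripts in which each period-$j$ target follows some $s$ raters, one of each type. On each item their rating vector $x$ has law $\mu$. Given all ratings, the labels are independent, and hers has mean $p_j(x)$.

The *excess* of such a label is its expected loss minus $h_j$. Since the loss is a proper scoring rule, **every excess is nonnegative**. For a random transcript $X$ of this kind, $IL(X)$ denotes the total excess.

### 3.1 Forking a population

We first extend robustness to larger attacks. This needs care, because sybil targets added in one step count as genuine in the next.

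**LEMMA 1.** *If $\sigma$ has at most $K$ targets, then for every set $A$ of identities,*

$$L_{-A}(\sigma)\le L(\sigma-A)+c+\delta|A|.$$

**PROOF.** List the raters of $A$ first, and then its targets in order of visit. Cut the list into $\lceil |A|/n\rceil$ consecutive groups of size at most $n$. Restore the groups to $\sigma-A$ one at a time. Each step raises the total loss of the targets already present by at most $c$.

If any target of $A$ is already present, the new group consists only of targets who visit later. Because $R$ is online, the loss of the previously restored targets does not change. Each step therefore raises the loss of the targets outside $A$ by at most $c$. Finally, $c\lceil |A|/n\rceil\le c+\delta|A|$. $\square$

**DEFINITION 4.** A *layout* $X=(G;\Pi_1,\dots,\Pi_b)$, with $1\le b\le k$, consists of a finite nonempty set $G$ of *panels* and ordered partitions $\Pi_j$ of $G$. It generates a transcript of $b$ periods. Each panel has one rater of each type. For each class $C\in\Pi_j$, draw an independent copy of the period-$j$ data of $\mathcal P$. All panels in $C$ post the ratings of this copy, and one target reports its labels. Targets visit in the order of their classes.

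The *weight* of period $j$ is

$$w_j(X)=\kappa_j|\Pi_j|\quad(j\le b),\qquad w_j(X)=0\quad(j>b).$$

A layout has at most $|G|k$ targets and at most $|G|(s+k)$ identities. The layout $X_0$ with one panel and $k$ periods is $\mathcal P$ itself, and its weights sum to $E$.

For $1\le a<b$, the *fork of $X$ at $a$* is a pair of layouts $X',X''$, both with panel set $G\times\{0,1\}$. In $X'$:

- for $j\le a$, each class $C$ becomes the single class $C\times\{0,1\}$;
- for $j>a$, it becomes the two consecutive classes $C\times\{0\}$ and $C\times\{1\}$.

Thus each rater has a twin. The twins agree through period $a$, and afterwards serve separate targets. The layout $X''$ is $X'$ stopped after period $a$. The weights are

$$w(X')=(w_1,\dots,w_a,\,2w_{a+1},\dots,2w_k),\qquad w(X'')=(w_1,\dots,w_a,\,0,\dots,0).\tag{1}$$

Their average is $w(X)$. Robustness forces a corresponding inequality for information loss.

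**LEMMA 2.** *If $2|G|k\le K$, then*

$$IL(X)\ \ge\ \tfrac12 IL(X')+\tfrac12 IL(X'')-c-\delta|G|(s+k).$$

**PROOF.** Run $R$ on $X'$. Let $H$ be the excess in the first $a$ periods. Let $T_0$ and $T_1$ be the later excesses on sides $0$ and $1$. Then $IL(X')=H+T_0+T_1$. Since $R$ is online, $IL(X'')=H$.

Delete the raters of one side, together with its targets after period $a$. Up to names, what remains has the law of $X$. Lemma 1, after taking expectations and subtracting the ideal losses, gives

$$H+T_i\le IL(X)+c+\delta|G|(s+k)\qquad(i=0,1).$$

Add these two inequalities. $\square$

The shared history is counted twice, because either side might be the attacker. The second copy of $H$ is what the rest of the argument accumulates.

### 3.2 Lower bound for one period

Fix a layout $X$, a period $j\le b$, and integers $1\le M\le N$. We define a random transcript $Y(M,N)$ with $j$ periods. It has $N$ copies of every rater of $X$, indexed by $z\in[N]$. Before period $j$, the targets are those of $X$, and all copies of a rater post that rater's ratings.

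Divide the items of period $j$ into blocks $B_r$, one for each type $r$ essential for $j$. Each block has at least $\lfloor m/s\rfloor$ items. Independently for each class $C\in\Pi_j$ and each item in $B_r$, do the following.

1. Draw $x\sim\mu$.
2. For each $z\in[N]$, obtain $x^z$ by independently resampling coordinate $r$ of $x$, conditionally on the other coordinates.
3. Let copy $z$ of each panel in $C$ post $x^z$.
4. For $z\le M$, let a target $(C,z)$ label the item $1$ with probability $p_j(x^z)$.

The targets $(C,z)$ visit in order of $z$, and then of $C$. Every $x^z$ has law $\mu$. In particular, $Y(1,1)$ has the law of $X$ stopped after period $j$.

**LEMMA 3.** *If $N\rho^{\lfloor m/s\rfloor}\le1$, then $IL(Y(M,N))\ge M\,w_j(X)(\ln N-2)$.*

**PROOF.** The copies of a rater of essential type $r$ differ only on $B_r$. For each class $C$ and essential type $r$, take a permutation $\pi_{C,r}$ of $[N]$. Let target $(C,z)$ follow copy $\pi_{C,r}(z)$ on $B_r$, in place of copy $z$.

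The resampled coordinates are exchangeable, separately for each $(C,r)$. This change therefore alters the law of the transcript only by renaming raters. By anonymity it leaves the information loss unchanged. We may thus choose the permutations independently and uniformly, and hide them from $R$.

Consider the labels $\mathbf y$ of target $(C,z)$ on $B_r$. Give the recommender all ratings, all permutations except $\pi_{C,r}$, and the values $\pi_{C,r}(1),\dots,\pi_{C,r}(z-1)$. Given this information, $Z=\pi_{C,r}(z)$ is uniform on a set $V$ of $N-z+1$ indices. The other labels seen before or during this visit are conditionally independent of $(Z,\mathbf y)$.

Let $F_v$ be the law of $\mathbf y$ given the ratings and $Z=v$. The best predictions on $B_r$ are the successive conditional probabilities of the mixture $|V|^{-1}\sum_{v\in V}F_v$. The excess on this block is therefore at least

$$\mathbb E\ln\frac{F_Z(\mathbf y)}{|V|^{-1}\sum_{v\in V}F_v(\mathbf y)}
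=\ln|V|-\mathbb E\ln\Big(1+\sum_{v\in V\setminus\{Z\}}\frac{F_v(\mathbf y)}{F_Z(\mathbf y)}\Big).$$

Now use $\ln(1+u)\le\sqrt u$, subadditivity of the square root, and independence across items. The last expectation is at most

$$\mathbb E\sum_{v\in V\setminus\{Z\}}\sqrt{F_v(\mathbf y)/F_Z(\mathbf y)}\ \le\ N\rho^{|B_r|}\ \le\ 1.$$

There are $w_j(X)$ choices of $(C,r)$, and

$$\sum_{z=1}^M\ln(N-z+1)\ \ge\ \frac MN\ln N!\ \ge\ M(\ln N-1).$$

Sum over $(C,r,z)$ and discard the nonnegative excess of earlier periods. $\square$

Robustness carries this bound back to $X$.

**LEMMA 4.** *Put $g=|G|(s+k)$. Let $M$ be a power of two with $M|G|k\le K$. Let $N\ge M$ satisfy $N\rho^{\lfloor m/s\rfloor}\le1$. Then for every $j\le b$,*

$$IL(X)\ \ge\ w_j(X)(\ln N-2)-3c-\delta g\Big(\log_2M+\frac NM\Big).$$

**PROOF.** Every transcript below has at most $K$ targets. Write $I_i=IL(Y(i,i))$, so that $I_1\le IL(X)$.

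Let $2i\le M$. In $Y(2i,2i)$, delete the raters and period-$j$ targets whose copy index is at most $i$. Alternatively, delete those whose index exceeds $i$. Either deletion removes at most $ig$ identities and leaves $Y(i,i)$ in law, up to names.

Apply Lemma 1 to both deletions and add. Every target is counted at least once, and excesses are nonnegative. Hence $I_{2i}\le 2I_i+2c+2\delta ig$, that is,

$$\frac{I_{2i}}{2i}\le\frac{I_i}{i}+\frac ci+\delta g .$$

Summing over $i=1,2,4,\dots,M/2$ gives $I_M/M\le IL(X)+2c+\delta g\log_2M$.

The transcript $Y(M,N)$ adds at most $Ng$ raters to $Y(M,M)$. By Lemma 1,

$$IL(Y(M,N))\le I_M+c+\delta Ng.$$

Divide by $M$ and apply Lemma 3. $\square$

**Remark:** This lemma explains the appearance of $K$. The $M$ copies with targets share all their lookalikes. We can therefore take $N$ of order $Mn/c$ while paying, per copy, for only about $n/c$ lookalikes of each rater.

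### 3.3 Loss bound for $k$ targets

Lemma 4 bounds the loss by the *largest* weight, and we want their *sum*. We fork repeatedly, each time keeping $X'$ or $X''$ at random, until nearly all the weight lies in one period.

To see why this is quick, regard $w$ as an unnormalized prior on a hidden index $J$. Ask whether $J\le a$, and suppose that a true "yes" is changed to "no" with probability $1/2$. The two posteriors are proportional to the vectors in (1). Forking is therefore binary search with one-sided noise. We measure its progress by

$$\Psi(w)=\sum_{i<j}\sqrt{w_iw_j}.$$

**LEMMA 5.** *Every layout $X$ with at least two periods has a fork such that*

$$\tfrac12\Psi(w(X'))+\tfrac12\Psi(w(X''))\le 2^{-1/7}\,\Psi(w(X)).$$

**PROOF.** Write $w=w(X)$ and $\Gamma_a=\sum_{i\le a<j}\sqrt{w_iw_j}$. By (1), a fork at $a$ preserves the average contribution of each pair on one side of $a$. It multiplies that of each pair straddling $a$ by $2^{-1/2}$. The left side of the claim thus equals

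$$\Psi(w)-(1-2^{-1/2})\Gamma_a.$$

Let $t$ be a median index for the masses $\sqrt{w_j}$, and put

$$\alpha=\sum_{j<t}\sqrt{w_j},\qquad u=\sqrt{w_t},\qquad\beta=\sum_{j>t}\sqrt{w_j}.$$

Then $\alpha\le u+\beta$ and $\beta\le u+\alpha$. Also $\Gamma_{t-1}=\alpha(u+\beta)\ge\alpha^2$ and $\Gamma_t=\beta(u+\alpha)\ge\beta^2$. It follows that

$$\Psi(w)\le u(\alpha+\beta)+\alpha\beta+\tfrac12(\alpha^2+\beta^2)\le\tfrac32(\Gamma_{t-1}+\Gamma_t).$$

So some $a\in\{t-1,t\}$ has $\Gamma_a\ge\Psi(w)/3$. This quantity is positive, which forces $1\le a<b$. Finally, $1-(1-2^{-1/2})/3<0.903<2^{-1/7}$. $\square$

We can now prove the main result.

**THEOREM 6.** *Let $\mathcal P$ be an information structure as in Section 2.2, and let $0<\eta\le\frac14$. Suppose that*

$$\min\{K,\ n/c\}\ge(k/\eta)^8,\qquad m\ge s\left\lceil\frac{\ln(nK/c)}{\ln(1/\rho)}\right\rceil .$$

*Then every anonymous $(n,c,K)$-robust recommender $R$ satisfies*

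$$IL(R,\mathcal P)\ \ge\ (1-2\eta)\,E\ln\frac{nK}{c}\ -\ 18\,(E+c)\ln\frac k\eta .$$

**PROOF.** Put $Q=k/\eta$, $D=\lceil7\log_2(Q/2)\rceil$ and $U=2^D$. Then $Q\ge4k$ and $U\le Q^7/64$. The hypothesis gives $Uk\le K$ and $\delta U\le\eta/64$.

*The search.* Starting from $X_0$, define random layouts $X_1,\dots,X_D$. If $X_d$ has one period, set $X_{d+1}=X_d$; its potential $\Psi$ is already zero. Otherwise take the fork from Lemma 5, and choose one of its two layouts by a fair coin. Expectations in the rest of the proof are over these coins.

The layout $X_d$ has at most $2^d$ panels. Lemma 2 and $s+k\le2E$ give

$$IL(X_0)\ge\mathbb E\,IL(X_D)-Dc-2\delta UE.\tag{2}$$

By (1), $\mathbb E\sum_jw_j(X_D)=E$. The arithmetic–geometric mean inequality gives $\Psi(w(X_0))\le kE/2$. Lemma 5 then yields

$$\mathbb E\,\Psi(w(X_D))\le2^{-D/7}kE/2\le\eta E.$$

If $w_t$ is a largest coordinate of a nonnegative vector $w$, then $\sum_{j\ne t}w_j\le\sum_{j\ne t}\sqrt{w_jw_t}\le\Psi(w)$. Consequently

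$$\mathbb E\max_jw_j(X_D)\ge(1-\eta)E.\tag{3}$$

*The lookalikes.* Let $M$ be the largest power of two not exceeding $K/(Uk)$, and let $N=M\lfloor1/(\delta U)\rfloor$. Then $N\ge256$, so $\ln N-2>0$. Moreover,

$$\frac{nK}{c}\ \ge\ N\ \ge\ \frac{nK}{4cU^2k}\ \ge\ \frac{nK}{c}\,Q^{-15}.$$

The hypothesis on $m$ gives $N\rho^{\lfloor m/s\rfloor}\le1$. Apply Lemma 4 to the heaviest period of $X_D$, using $g\le2UE$ and $N/M\le1/(\delta U)$. With (3), this gives

$$\mathbb E\,IL(X_D)\ge(1-\eta)E(\ln N-2)-3c-2\delta UE\log_2N-2E.\tag{4}$$

*Combining the bounds.* We have $2\delta U(1+\log_2N)\le\eta\ln N$. Hence (2) and (4) imply

$$IL(X_0)\ge(1-2\eta)E\ln N-4E-(D+3)c.$$

To finish, substitute $\ln N\ge\ln(nK/c)-15\ln Q$, and use $4\le3\ln Q$ and $D+3\le11\ln Q$. $\square$

**Remark:** The forks and lookalikes occur only in the proof. The loss itself is suffered on $\mathcal P$, where every participant is genuine.

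## 4. UPPER BOUNDS AND CONSEQUENCES

The two recommenders in this section use standard techniques: Bayesian mixtures [3] and specialists [4, 5]. They serve to show that Theorem 6 is tight and to identify its cause. We make no claim about their running time.

### 4.1 Starting afresh is asymptotically optimal

**THEOREM 7.** *For every $\mathcal P$ there is an anonymous $(n,c,K)$-robust recommender that never uses one target's labels for another and satisfies*

$$IL(R,\mathcal P)\le E\ln\frac{nK}{c}+\frac{skc}{nK}.$$

**PROOF.** Put $\varepsilon=e^{c/(nK)}-1\ge c/(nK)$. Consider a target in period $j$, and let $J$ be the set of raters.

Associate a forecast with each $S\subseteq J$. If $S$ consists of exactly one rater of each type essential for $j$, it forecasts $p_j$ evaluated on their ratings. Otherwise it forecasts $1/2$. Let $F_S$ be the resulting law of the target's label sequence. Predict with the conditional probabilities of

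$$\overline F_J=(1+\varepsilon)^{-|J|}\sum_{S\subseteq J}\varepsilon^{|S|}F_S.$$

The term $S=\emptyset$ keeps the predictions in $(0,1)$.

Sybil targets have no effect on genuine ones. Adding a set $A$ of at most $n$ raters gives $\overline F_{J\cup A}\ge(1+\varepsilon)^{-n}\overline F_J$ pointwise. Each target's loss therefore rises by at most $c/K$, which proves robustness.

With no attack, keep only the term for the essential raters. It bounds the excess of target $j$ by $\kappa_j\ln(1/\varepsilon)+s\ln(1+\varepsilon)$. Sum over $j$. $\square$

**COROLLARY 8.** *Let $IL^*$ be the infimum of $IL(R,\mathcal P)$ over anonymous $(n,c,K)$-robust recommenders. Put $\Lambda=\min\{K,n/c\}$, and suppose that $m$ satisfies the condition of Theorem 6.*

*(a) If $c\le E$ and $\Lambda\ge(4k)^{72}$, then*

$$\tfrac14E\ln\frac{nK}{c}\ \le\ IL^*\ \le\ E\Big(1+\ln\frac{nK}{c}\Big).$$

*(b) If $c=O(E)$, $\Lambda\to\infty$ and $\ln k=o(\ln\Lambda)$, then*

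$$IL^*=(1+o(1))\,E\ln\frac{nK}{c}.$$

**PROOF.** The upper bounds follow from Theorem 7, since $k\le K$, $c\le n$ and $s\le E$. For the lower bounds, note that $\ln(nK/c)\ge2\ln\Lambda$. Apply Theorem 6 with $\eta=1/4$ for (a), and with $\eta=1/\ln\Lambda$ for (b). $\square$

We have not optimized the exponents. Part (a) extends to any bounded ratio $c/E$, with a larger exponent.

The dependence on $K$ has a further consequence. Resnick and Sami concluded that a recommender must assume some bound on the number of sybils. Under aggregate damage, an anonymous recommender also needs a bound on the number of genuine targets.

**COROLLARY 9.** *Fix $\mathcal P$, $n$ and $c$, with $c/n\le1/(2(s+k))$. Anonymous recommenders that are $(n,c,K)$-robust for every $K$ have $IL(R,\mathcal P)=\Omega(m)$ as $m\to\infty$.*

**PROOF.** Apply Lemma 4 to $X_0$ with $j=1$. Take $M=N$ to be the largest power of two with $N\rho^{\lfloor m/s\rfloor}\le1$. Then $\log_2N=\Omega(m)$ and $\delta g\le\frac12$. For large $m$, the loss is at least $(\ln2-\frac12)\log_2N-3c-\frac52$. $\square$

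For example, let $s=k=1$, and let the rating be a fair bit that always equals the label. Then $\rho=\frac12$. For a recommender robust at every $K$, Lemma 4 with $M=N=2^m$ gives

$$IL\ge m\ln2-\frac{2c}{n}(m+1)-3c-2.$$

Ignoring the rater costs $m\ln2$. For large $m$, the recommender thus recovers only an $O(c/n)$ fraction of what a perfect rater tells it.

### 4.2 Regret can be shared

Suppose that we give up Definition 3, and ask only for accuracy relative to the ideal predictions. Then the cost is paid once per participant.

**THEOREM 10.** *For every $\mathcal P$ and $n$ there is an anonymous recommender with the following property. Under any attack on $\mathcal P$ by at most $n$ sybil raters and targets, the genuine targets' total loss exceeds that of the ideal predictions by at most $(s+k)(1+\ln n)+1$.*

**PROOF.** We use a specialist for each set of identities, as in [4]. The specialist $S$ is awake when the current target belongs to $S$. If $S$ contains exactly one rater of each type, it forecasts $p_j$ on their ratings. Otherwise it forecasts $1/2$.

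Put $\varepsilon=e^{1/n}-1$. The initial weight of $S$ is its probability when identities are included independently with probability $\varepsilon/(1+\varepsilon)$. Identities that have not yet appeared can be summed out, so the population need not be known in advance.

Predict the weighted average of the awake forecasts. After label $y$, multiply each awake weight by that specialist's probability of $y$, divided by the recommender's probability of $y$. This update keeps the total weight equal to $1$.

Let $\Delta$ be the difference in loss to be bounded. The final weight of the specialist consisting of all genuine identities is at least

$$\varepsilon^{s+k}(1+\varepsilon)^{-(s+k+n)}e^{\Delta}.$$

It is also at most $1$. Since $\varepsilon\ge1/n$, the bound follows. $\square$

Take identical tastes and $c=1$, under the conditions of Corollary 8(a). The unattacked loss of every robust recommender then exceeds this guarantee under attack by a factor $\Omega(\min\{s,k\})$.

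## 5. DISCUSSION AND FUTURE WORK

Sybil targets are essential to the result. Suppose that only raters can be sybils. Run a single mixture as in Theorem 7 over the labels of all targets, with $1+\varepsilon=e^{c/n}$. Let the sets with one rater of each type forecast $p_j$ in every period $j$. The same calculation bounds total damage by $c$ and information loss by $s\ln(n/c)+sc/n$, for any number of targets. For identical tastes, in the range of Corollary 8, certifying the targets therefore saves a factor $\Omega(k)$, even though no rater is certified.

The attacks in our proofs need no knowledge of any genuine label. In each application of robustness, the added reports can be sampled from the ratings already present. Sybil raters copy or resample those ratings, and sybil targets draw their labels from the model. We also use robustness only in expectation over these samples. However, a sybil may copy in one period and diverge in the next, and ratings are posted in batches. Our bound therefore does not cover recommenders that resist only the sequential random noise attacks of [12].

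The lower bound extends to the quadratic loss used in [12]. Suppose that all values $p_j(x)$ lie in $[\tau,1-\tau]$ for some $\tau>0$. Measure both damage and information loss by $(y-q)^2/(2\tau(1-\tau))$. Apart from properness, the form of the loss was used only in Lemma 3. There the optimal prediction $q$ is the same conditional probability as before, and it lies in $[\tau,1-\tau]$. On this interval Taylor's theorem gives

$$\mathrm{KL}(p\,\|\,q)\le\frac{(p-q)^2}{2\tau(1-\tau)}.$$

So Lemma 3 and Theorem 6 hold unchanged for this loss.

Three questions remain open. First, Lemma 2 uses the fact that early targets finish before later ones begin, and we do not know the cost when all targets stay active throughout. Second, our raters receive no predictions. If every identity plays both roles, a fork also duplicates the raters' own losses, and the argument does not apply as written. Third, Theorem 6 needs $K$ and $n/c$ to be polynomially larger than $k$. The optimal cost when they are comparable to $k$ is unknown.

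## 6. OTHER RELATED WORK

The closest results are the single-target bounds of Resnick and Sami [11, 12]. Yan and Van Roy [15] bound the distortion that a given fraction of manipulated data causes in mixture-based collaborative filtering. DSybil [16] gives optimal loss guarantees in a model where the recommender selects objects using votes.

Awerbuch and Kleinberg [1] and Christiano [4] show that honest users can share the cost of learning despite dishonest ones. Their guarantees compare with a fixed benchmark, such as the best expert. Definition 3 compares with the algorithm's own performance in a smaller population. Theorems 6 and 10 show that this difference can eliminate the benefit of sharing.

Cooperative game theory draws a similar distinction between core allocations and population monotonic allocation schemes [14]. Immorlica, Mahdian and Mirrokni [8] use symmetric random instances to prove limits on cross-monotonic cost sharing, and Lemma 3 uses symmetry in a related way. Those notions protect each participant separately. We assume a bound only on the sum, which is why the forking inequality is needed.

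Searching by repeatedly querying a posterior median goes back to Horstein [7] and to Burnashev and Zigangirov [2]. Search with erroneous answers, including one-sided errors, was studied by Rivest et al. [13]; see also Karp and Kleinberg [9] on noisy binary search. Lemma 5 is an elementary argument of this kind, with a Bhattacharyya potential. The new step is to derive the search from a robustness constraint.

Friedman and Resnick [6] showed that cheap pseudonyms make newcomers pay dues. In our setting, established raters also pay them again to each newcomer.

## 7. CONCLUSION

We have determined the asymptotic information cost of bounding aggregate damage, for anonymous recommenders that serve successive targets who may themselves be sybils. In the range of Corollary 8(b), it is $\ln\frac{nK}{c}$ for every rater and every target who depends on that rater. A recommender that learns from earlier targets can do no better, to first order, than one that forgets them. Certifying the targets removes this recurring cost, and so does replacing the damage guarantee with a regret guarantee.
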